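# Analysis of joint credible bands for Bayesian GLMs with shape constraints: a sharp threshold on the complexity of the prior

Claude

*Autonomous unpublished manuscript*

**Summary.** Monotone and convex effects in generalized linear models (GLMs) are commonly fitted with a truncated Gaussian prior and a few hyperpriors, and reported with a joint credible band. We study when such bands can contain the true function. We measure a prior by the number $L$ of log-concave measures needed to represent it. For a monotone effect and $N$ Gaussian, binary or Poisson observations, uniformly valid bands become possible at $\log L=N^{1/3}$, up to logarithmic factors. Below this threshold, worst-case coverage tends to zero for every prior. When $L$ is polynomial in $N$, this remains true after widening the band by almost $N^{1/8}$. At the threshold we construct a prior whose band, widened by a power of $\log N$, is uniformly valid and has nearly optimal width at every point. We also find the best posterior risk attainable with $L$ components, up to one logarithm. Finally, under the hierarchical half-normal I-spline prior with a growing basis, the global Bayesian p-value rejects a true null hypothesis with probability tending to one.

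## 1. Introduction

Shape constraints are natural in dose–response and event time analysis. With current status data, for example, the proportional odds model is a logistic regression whose baseline is nondecreasing in the monitoring time. Ren, Morris and Barnett (2022) expand this baseline in I-splines, give the coefficients a hierarchical half-normal prior, and prove that their slice sampler is uniformly ergodic. They then report joint bands and global Bayesian p-values (GBPVs). Their central limit theorem controls Monte Carlo error. Whether the bands contain the true baseline is a separate question, which we take up here.

Neelon and Dunson (2004) and Curtis and Ghosh (2011) observed that truncated normal priors are biased where the truth is flat. The closest theoretical work is that of Zhou et al. (2020), who show that marginals of certain correlated truncated normal distributions move away from zero as the dimension grows. They do not prove a coverage theorem. Castillo (2008), Giordano, Ray and Schmidt-Hieber (2022) and Agapiou and Wang (2024) prove lower bounds on contraction rates, but their arguments rely on untruncated Gaussian priors.

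On the positive side, mixture and spike-and-slab priors contract at nearly the minimax rate under monotonicity (Salomond, 2014; Kim and Mak, 2026). Pointwise coverage is known for projections of unconstrained posteriors (Chakraborty and Ghosal, 2021; Wang and Ghosal, 2023). Uniformly valid frequentist bands with locally adaptive width also exist (Dümbgen, 2003), so any failure is due to the prior.

One might hope to repair a truncated prior by changing the basis or covariance, by undersmoothing, or by adding hyperpriors. We show that no such repair works unless it creates about $\exp(N^{1/3})$ log-concave components, and that this many suffice. The lower bound rests on a Fano-type inequality for mixtures of log-concave priors, together with a bound on posterior spread that holds for every shape-constrained prior.

## 2. Methods

### 2.1 Exponential family regression with shape constraints

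We observe independent $Y_1,\dots,Y_N$ with natural parameters $\theta_i=\alpha(i/N)$. The log likelihood at $x\in\mathbb R^N$ is
$$\ell(x)=\sum_{i=1}^N\{Y_ix_i-\xi(x_i)\},$$
where $\xi(v)$ is $v^2/2$, $\log(1+e^v)$ or $e^v$. The second choice is the current status model without covariates. We write $\theta$ for the truth and $x$ for a posterior draw. The Euclidean norm is $|\cdot|$, and its restriction to an index set $I$ is $|\cdot|_I$.

Put $(Dx)_i=x_{i+1}-x_i$ if $k=1$, and $(Dx)_i=x_{i+1}-2x_i+x_{i-1}$ if $k=2$. Then $K_k=\{x:Dx\ge0\}$ is the monotone or the convex cone. A *knot* of $x$ is an index at which $Dx\neq0$. The classes of true functions are
$$\Theta_1=K_1\cap[0,1]^N,\qquad \Theta_2=\{\theta\in K_2\cap[0,1]^N:\ \max_i|\theta_{i+1}-\theta_i|\le1/N\}.$$
Priors may depend on $N$ but not on the data.

### 2.2 Complexity of a prior

The *complexity* $L(\Pi)$ is the least $L$ for which there are finite log-concave measures $\Pi_1,\dots,\Pi_L$ with
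$$\Pi_l\le\Pi\le\Pi_1+\dots+\Pi_L\quad\text{for all }l.$$
The measures may be supported on affine subspaces.

A Gaussian, Laplace or uniform prior on the coefficients of any basis, truncated to a convex set, has complexity one. A mixture of $L$ such priors has complexity at most $L$. This covers a random number of equally spaced knots and hyperparameters on finite grids.

Continuous hyperpriors can be handled too. With $M\ge2$ fixed nondecreasing basis vectors $z_j$, the prior of Ren et al. (2022) is
$$x=\beta_0\mathbf 1+\sum_{j=1}^Mu_jz_j,\qquad u_j\mid\tau\overset{\rm iid}{\sim}|\mathrm N(0,\tau^{-1})|,\qquad \pi(\tau)\propto\tau^{a_0-1}e^{-b_0\tau}\mathbb I(\tau\ge\tau_0),\tag{1}$$
with an independent normal intercept $\beta_0$ and fixed $a_0,b_0,\tau_0>0$.

**Proposition 1.** *The prior (1) has complexity at most $C(a_0,b_0,\tau_0)M^2$.*

### 2.3 Joint bands

Let $\bar x_i$, $\sigma_i$ and $Q_i$ be the posterior mean, standard deviation and interquartile range of $x_i$. The joint band of Meyer et al. (2015), used by Ren et al. (2022), is
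$$\bar x_i\pm q_{1-u}\,\sigma_i,\tag{2}$$
where $q_{1-u}$ is the posterior $(1-u)$ quantile of $\max_i|x_i-\bar x_i|/\sigma_i$. The GBPV for $\alpha\equiv0$ is at most $u$ whenever (2) excludes zero somewhere.

A very wide band always covers, so we must relate width to posterior spread. Fix any $B\ge1$. Let $W=\{i:N/4<i\le3N/4\}$ and $\Omega=\{x\in K_k:\max_{i\in W}|x_i|\le B\}$. For $\lambda\ge1$, a band of data-dependent intervals $\mathcal I_i$ is *$\lambda$-credible* at $Y$ if
$$\Pi(x\in\Omega,\ x_i\in\mathcal I_i\text{ for all }i\in W\mid Y)\ge0.8,\qquad \sum_{i\in W}|\mathcal I_i|^2\le\lambda^2\sum_{i\in W}Q_i^2+1 .$$
It *covers* $\theta$ if $\theta_i\in\mathcal I_i$ for all $i\in W$. The center of the band is arbitrary, and the set $\Omega$ only excludes posteriors that escape a fixed bounded range. The factor $\lambda$ allows for deliberate widening, as in Szabó, van der Vaart and van Zanten (2015).

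A log-concave variable $X$ with standard deviation $\sigma>0$ satisfies (Lovász and Vempala, 2007)
$$\text{density}\le1/\sigma,\qquad \Pr(|X-\mathbb EX|>s\sigma)\le e^{1-s}.\tag{3}$$
Hence, for a log-concave prior and $u\le0.2$, the band (2) is $\lambda$-credible with $\lambda=4+4\log(N/u)$ whenever it lies in $[-B,B]$ on $W$.

Below, $c$ and $C$ are positive constants depending only on $\xi$ and $B$, and $N$ exceeds such a constant. For the prior (1), constants may also depend on its fixed parameters.

## 3. A threshold for valid joint bands

**Theorem 1.** *Let $k\in\{1,2\}$ and let $\Pi$ be any prior on $K_k$.*

*(a) Let $m\ge1$ be an integer with $\log L(\Pi)\le m\le N^{1/(2k+1)}/\log^3N$. There is a $\theta\in\Theta_k$ such that every band satisfies*
$$\Pr{}_\theta(\text{it is $\lambda$-credible and covers }\theta)\le2e^{-m}+\frac2N+C\lambda^2(\log N)^{3/2}\Big(\frac{m^{2k+1}}N\Big)^{1/(4k)}.$$

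*(b) If $\log L(\Pi)$ and $\lambda$ are at most $N^{o(1)}$, this probability tends to zero along a sequence of infinitely differentiable truths $\alpha_N$ of the required shape. These truths and each of their derivatives tend to zero uniformly.*

For priors of polynomial complexity, take $m\asymp\log N$. Coverage then tends to zero even with $\lambda=N^{1/8}/\log^2N$ for monotone effects, and with $\lambda=N^{1/16}/\log^2N$ for convex effects. Part (b) shows that no smoothness assumption restores uniform validity.

For the converse, extend $\theta\in\Theta_1$ by $0$ to the left and $1$ to the right, and set
$$\omega_i(\theta)=\min_{g=1,2,\dots}\{\theta_{i+g}-\theta_{i-g}+g^{-1/2}\}.$$
(The minimum is read as an infimum if it is not attained.) This is the usual local benchmark for the length of a valid interval; compare Dümbgen (2003) and Cai, Low and Xia (2013). It has order $N^{-1/2}$ well inside a long flat region and $N^{-1/3}$ where the slope is positive.

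**Theorem 2.** *There is a prior $\Pi^*$ on $\Theta_1$ with $\log L(\Pi^*)\le CN^{1/3}\log N$ that has the following property. For every $\theta\in\Theta_1$, with probability at least $1-1/N$, the band*
$$(\text{posterior median of }x_i)\pm Q_i\log^{15}N,\qquad i=1,\dots,N,$$
*has posterior probability at least $1-1/N$, contains every $\theta_i$, and has width at most $C\omega_i(\theta)\log^{21}N$ at every $i$. The same holds for $\bar x_i\pm\sigma_i\log^{15}N$.*

Let $\mathrm{Cov}_N(L,\lambda)$ be the supremum, over all bands and all priors on $K_1$ of complexity at most $L$, of
$$\inf_{\theta\in\Theta_1}\Pr{}_\theta(\text{the band is $\lambda$-credible and covers }\theta).$$
Theorem 1 with $m=\lceil N^{1/3}/\log^{3a+3}N\rceil$ and Theorem 2 give the threshold.

**Corollary 1.** *For every fixed $a\ge16$,*
$$\mathrm{Cov}_N(L,\log^aN)\longrightarrow\begin{cases}0&\text{if }\log L\le N^{1/3}/\log^{3a+3}N,\\ 1&\text{if }\log L\ge CN^{1/3}\log N.\end{cases}$$

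### 3.1 Posterior risk as a function of complexity

The same complexity governs estimation.

**Theorem 3.** *Let $k\in\{1,2\}$ and $m=1+\lfloor\log L\rfloor\le N^{1/(2k+1)}/\log^3N$. With the infimum over priors on $K_k$ of complexity at most $L$,*
$$\frac cN\Big(\frac Nm\Big)^{1/(2k)}\le\inf_\Pi\sup_{\theta\in\Theta_k}\mathbb E_\theta\int\frac{|x-\theta|^2}N\,d\Pi(x\mid Y)\le\frac{C\log N}N\Big(\frac Nm\Big)^{1/(2k)}.$$

For monotone effects the best risk is therefore about $(Nm)^{-1/2}$. It approaches the minimax risk $N^{-2/3}$ (Zhang, 2002) only at the threshold of Corollary 1.

## 4. Illustrative example

The truths in Theorem 1 vary with $N$. For the prior (1), the band (2) fails at a fixed truth, the null hypothesis itself. Assume that for some fixed $c_0\in(0,1)$ and all $j$,
$$\|z_j\|_\infty\le1,\qquad z_{j,N+1-g}-z_{j,g}\ge c_0,\qquad g=\lceil c_0N/M\rceil.\tag{4}$$
I-splines of fixed degree on equally spaced knots satisfy (4), since they rise from $0$ to $1$ with slope $O(M)$.

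**Theorem 4.** *Assume (1), (4), $\log^8N\le M\le\sqrt N/\log^2N$ and $\alpha\equiv0$. For every $u\in(0,1)$, the probability that (2) contains zero at all design points tends to zero. Hence the GBPV tends to zero in probability under the null hypothesis.*

## 5. Discussion

The failure comes from averaging. A log-concave component that can place a jump at many locations also gives mass to mixtures of those jumps. Under a shape constraint the small jumps all have the same sign, so they accumulate into a bias that the posterior spread does not reflect. A hyperprior avoids this only by selecting among exponentially many configurations. These are properties of the exact posterior, and no improvement of the sampler changes them.

We do not claim that the logarithmic powers or the widening exponents $1/8$ and $1/16$ are optimal. The prior $\Pi^*$ proves attainability and is not tuned for practice. For convex effects we prove that $\log L$ of order nearly $N^{1/5}$ is necessary for valid bands, but not that it is sufficient.

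## Proofs

Write $\zeta_i=Y_i-\xi'(\theta_i)$ and
$$S=S(\theta)=\max_I|I|^{-1/2}\Big|\sum_{i\in I}\zeta_i\Big|,$$
where $I$ ranges over intervals. For $\theta\in[0,1]^N$, boundedness of $\xi''$ on $[-1,2]$ gives $\mathbb E\exp(S)\le CN^2$. Hence, for a constant $C_0$,
$$\mathbb ES\le C_0\log N,\qquad \Pr(S>C_0\log N)\le1/N.\tag{5}$$

If $v_1\ge\dots\ge v_n\ge0$, summation by parts gives
$$\Big|\sum\zeta_iv_i\Big|\le S\sum v_i(\sqrt i-\sqrt{i-1})\le S|v|\sqrt{1+\log n}.\tag{6}$$
Suppose $\theta$ has $p$ knots and $x$ has the required shape on an interval $I$. Then $I$ splits into $O(p+1)$ intervals on which $x-\theta$ is monotone and of one sign. By (6) and the Cauchy–Schwarz inequality,
$$\Big|\sum_{i\in I}\zeta_i(x_i-\theta_i)\Big|\le CS\sqrt{(p+1)\log N}\,|x-\theta|_I.\tag{7}$$
Finally, put $\mathcal A(\theta,r)=\{x\in\Omega:|x-\theta|_W\le r\}$.

### The posterior misses the truth

**Lemma 1.** *For $J$ in a finite set $\mathcal J$, let $\mathcal A_J\subset\mathbb R^N$ be closed and let $\ell_J$ be continuous and bounded above. Let $t\in(0,1)$, and suppose that:*

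*(i) $\ell_J((1-t)x+tx')\ge(1-t)\ell_J(x)+t\ell_{J'}(x')-\chi$ for all $J,J'$, $x\in\mathcal A_J$ and $x'\in\mathcal A_{J'}$;*

*(ii) for each $J$, each point lies in $(1-t)\mathcal A_J+t\mathcal A_{J'}$ for at most $\eta|\mathcal J|$ indices $J'$.*

*Then*
$$\frac1{|\mathcal J|}\sum_J\frac{\int_{\mathcal A_J}e^{\ell_J}d\Pi}{\int e^{\ell_J}d\Pi}\le L(\Pi)\,\eta\, e^\chi .$$

*Proof.* Each ratio is at most the sum of the corresponding ratios for $\Pi_1,\dots,\Pi_L$, so we may assume that $\Pi$ is log-concave. The Prékopa–Leindler inequality (Prékopa, 1973; Borell, 1975) states that nonnegative measurable functions with $h((1-t)x+tx')\ge f(x)^{1-t}g(x')^t$ satisfy $\int h\,d\Pi\ge(\int f\,d\Pi)^{1-t}(\int g\,d\Pi)^t$.

Call the numerator $w_J$ and the denominator $Z_J$. By (i),
$$e^\chi\int_{(1-t)\mathcal A_J+t\mathcal A_{J'}}e^{\ell_J}d\Pi\ge w_J^{1-t}w_{J'}^t .$$
Let $\bar w$ be the average of $w_{J'}^t$; we may assume $\bar w>0$. Averaging over $J'$ and using (ii) gives $e^\chi\eta Z_J\ge w_J^{1-t}\bar w$. Thus $w_J/Z_J\le\eta e^\chi w_J^t/\bar w$, and we average over $J$. ∎

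**Lemma 2.** *There is a constant $\varepsilon>0$ with the following property. Let $0<V\le1$, and let $m\ge1$ be an integer with $\log L(\Pi)\le m\le(NV^2)^{1/(2k+1)}/\log^3N$. Put $r=\varepsilon(NV^2/m)^{1/(4k)}$. Then some $\theta\in\Theta_k$ of the form (8) below, with $2m$ knots, satisfies*
$$\mathbb E_\theta\Pi(\mathcal A(\theta,r)\mid Y)\le e^{-m}+1/N.$$

*Proof.* **The truths.** Define
$$q_*=(NV^2/m^{2k+1})^{1/(2k)},\qquad q=\lceil q_*\rceil,\qquad h=\lfloor N/(100mq)\rfloor,\qquad H=qh.$$
Then $q_*\ge(\log N)^{15/4}$, $r^2=\varepsilon^2mq_*$, $h\asymp N/(mq_*)$ and $H\asymp N/m$.

Let $\phi_c(i)=(i-c)^{k-1}\mathbb I(i>c)$, so that $D\phi_c$ is the unit mass at $c$. Put $c_b=\lfloor N/2\rfloor+3bH$. For $J\in\mathcal J=\{1,\dots,q\}^m$, set
$$\theta^J=A\sum_{b=1}^m(\phi_{c_b+J_bh}+\phi_{c_b-J_bh}),\qquad A=\frac V{2mN^{k-1}}.\tag{8}$$
These vectors belong to $\Theta_k$. They agree outside the disjoint intervals $[c_b-H,c_b+H]\subset W$, and differ there by at most $AH^{k-1}$. Therefore
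$$|\theta^J-\theta^{J'}|\le\Delta:=V\sqrt N/m^k .$$
Put $t=m/(r\Delta)$. Since $\Delta^2=mq_*^{2k}$, for fixed $\varepsilon\le1$ and large $N$ we have
$$r\le\Delta,\qquad t\le1/2,\qquad tr^2\le m,\qquad t^2\Delta^2\le m\le r^2.\tag{9}$$

Generate data $Y^J$ from every $\theta^J$ on one probability space, using the same observations outside $W$. Let $\ell_J$ be the log likelihood of $Y^J$ minus its value at $\theta^J$. Put $\mathcal A_J=\mathcal A(\theta^J,r)$ if $S(\theta^J)\le C_0\log N$ for the data $Y^J$, and $\mathcal A_J=\emptyset$ otherwise. In the first case, the coefficient of $|x-\theta^J|_W$ in (7) is at most $r$ for large $N$.

**Condition (i).** The terms of $\ell_J$ outside $W$ are concave and do not depend on $J$. It thus suffices to treat the sum $\ell_J^W$ over $W$.

Let $x\in\mathcal A_J$, $x'\in\mathcal A_{J'}$ and $z=x+t(x'-x)$. By (7), $|\ell_J^W(x)|$ and $|\ell_{J'}^W(x')|$ are at most $Cr^2$. Also $|x-\theta^J|_W+|x'-\theta^J|_W\le3\Delta$. A Taylor expansion on $[-B,B]$ and (7) give
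$$\ell_J^W(z)-\ell_J^W(x)\ge-C(tr\Delta+t^2\Delta^2).$$
By (9), condition (i) holds with $\chi=C_1m$, where $C_1$ does not depend on $\varepsilon$.

**Condition (ii).** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For $g\ge1$ put
$$F_{c,g}(v)=\sum_i\psi\{(i-c)/g\}(Dv)_i.$$
This functional is nonnegative on $K_k$. Summation by parts gives
$$|F_{c,g}(v)|\le Cg^{1/2-k}|v|_{[c-2g,c+2g]}.\tag{10}$$
All windows used below lie in $W$.

Fix $J$ and a point $z$ that belongs to some $(1-t)\mathcal A_J+t\mathcal A_{J'}$. Then $z\in K_k$ and $|z-\theta^J|_W\le r+t\Delta\le2r$. Call the $mq$ points $c_b+jh$, $1\le j\le q$, *sites*. A site $c$ is *marked* if $F_{c,h}(z)\ge tA/2$.

*If $z=(1-t)x+tx'$ with $x\in\mathcal A_J$ and $x'\in\mathcal A_{J'}$, then at least half of the sites $c_b+J'_bh$ are marked.* Indeed, at such a site $F_{c,h}(z)\ge tF_{c,h}(x')$ and $F_{c,h}(\theta^{J'})\ge A$. If the site is unmarked, (10) shows that its window contributes at least $cA^2h^{2k-1}$ to $|x'-\theta^{J'}|_W^2$. These windows are disjoint. Hence $m/2$ unmarked sites would give
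$$r^2\ge cmA^2h^{2k-1}\ge c'mq_*,$$
which is false for small $\varepsilon$.

*Few sites are marked.* Fix $\delta\in(0,1)$ and put $g=\delta H$, so that $g\ge4h$ for large $N$. At most $6\delta mq$ sites lie within distance $g$ of a knot of $\theta^J$. Among the remaining sites, choose a maximal $g/4$-separated set $P$. Then $|P|\le5m/\delta$, and $F_{p,g}(\theta^J)=0$ for $p\in P$.

Each index lies in the support of at most two of the bumps of width $h$, and the windows of the points of $P$ have bounded overlap. So (10) and the Cauchy–Schwarz inequality give
$$\sum_{\text{remaining }c}F_{c,h}(z)\le2\sum_{p\in P}F_{p,g}(z-\theta^J)\le C_\delta H^{1/2-k}\sqrt m\,r .$$
Since $tA=m^k/(2rN^{k-1/2})$, at most $C_\delta r^2$ of the remaining sites are marked. The marked fraction of all sites is therefore at most $\rho=6\delta+C_\delta\varepsilon^2$.

Let $\rho_b$ be the marked fraction in block $b$, and suppose $\rho<1$. For uniformly distributed $J'$, Markov's inequality bounds the probability that at least half of its sites are marked by
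$$\rho^{m/2}\prod_b(1+\rho_b/\rho)\le(e\sqrt\rho)^m.$$
Choose $\delta$ and then $\varepsilon$ so that $e\sqrt\rho\le e^{-C_1-2}$. Lemma 1 now bounds the average of $\Pi(\mathcal A_J\mid Y^J)$ by $e^{-m}$. Take expectations, use (5), and choose a $J$ that does no worse than the average. ∎

### The posterior spread is too small

The next lemma uses a difference version of the identity of Stein (1981). It holds for any prior on $K_k$, and with any interval in place of $W$.

**Lemma 3.** *Let $\theta\in\Theta_k$ have $p$ knots and let $r\ge4$. Let $\mathcal E$ be the event that a given band is $\lambda$-credible and covers some $\tilde\theta$ with $|\tilde\theta-\theta|_W\le1$. Then*
$$\Pr{}_\theta(\mathcal E)\le2\,\mathbb E_\theta\Pi(\mathcal A(\theta,r)\mid Y)+C\lambda^2\sqrt{p+1}\,(\log N)^{3/2}/r.$$

*Proof.* Put $G=\sqrt{p+1}\,(\log N)^{3/2}$. Restrict the prior to $\mathcal A(\theta,\rho)$, assuming that this set has positive mass. Let $\mu_i(Y)$ and $v_i(Y)$ be the resulting posterior mean and variance of $x_i$, for $i\in W$. They are defined for all real $Y_i$, and $\partial\mu_i/\partial Y_i=v_i$. Changing $Y_i$ by at most one changes $v_i$ by a factor of at most $e^{2B}$.

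Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by an independent copy $Y_i'$. In all three families, $\Pr(|Y_i'-Y_i|\ge1\mid Y)\ge c$. Hence
$$\mathbb E\{\zeta_i(\mu_i-\theta_i)\}=\tfrac12\mathbb E\big[(Y_i-Y_i')\{\mu_i(Y)-\mu_i(Y^{(i)})\}\big]\ge c\,\mathbb Ev_i.$$
The vector $\mu$ has the required shape on $W$, and $|\mu-\theta|_W\le\rho$. By (5) and (7), $\mathbb E\sum_Wv_i\le CG\rho$.

Returning to the original prior, define
$$\mathcal T=\iint_{\Omega\times\Omega}\frac{|x-x'|_W^2}{(r+|x-\theta|_W+|x'-\theta|_W)^2}\,d\Pi(x\mid Y)\,d\Pi(x'\mid Y).$$
Group the pairs by the least $j\ge0$ for which both points lie in $\mathcal A(\theta,2^jr)$. In group $j$ the denominator is at least $4^{j-1}r^2$. The integral of the numerator over that group is at most $2\sum_Wv_i$, computed with $\rho=2^jr$. Summing over $j$ gives $\mathbb E\mathcal T\le CG/r$.

Now suppose that $\mathcal E$ occurs and $\Pi(\mathcal A(\theta,r)\mid Y)<0.8$. Put $s^2=\sum_WQ_i^2$, and let $\mathcal B$ be the part of $\Omega$ inside the band. Every $x\in\mathcal B$ has $|x-\theta|_W\le\lambda s+2$, and some $x\in\mathcal B$ has $|x-\theta|_W>r$. Hence $\lambda s\ge r/2\ge2$, and the denominator in $\mathcal T$ is at most $36\lambda^2s^2$ on $\mathcal B\times\mathcal B$.

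For each $i$, the set $\mathcal B$ has posterior mass at least $0.05$ at or above the upper quartile of $x_i$, and the same at or below the lower quartile. The numerator therefore integrates to at least $0.05^2s^2$ over $\mathcal B\times\mathcal B$. Thus $\mathcal T\ge c/\lambda^2$, and Markov's inequality completes the proof. ∎

### Proof of Theorem 1

Part (a) follows from Lemma 2 with $V=1$ and Lemma 3.

For (b), take $m=\lceil\log L(\Pi)+\log N\rceil$, and define $V$ by $NV^2=m^{2k+1}(\lambda\log N)^{40}$. Then $V=N^{-1/2+o(1)}$. The two lemmas give a $\theta$ of the form (8) with $\Pr_\theta(\mathcal E)\to0$.

Regard (8) as a function of the real variable $i/N$. Convolve it with a fixed smooth symmetric probability kernel, rescaled to $[-\delta,\delta]$ with $\delta=1/(3NV^2)=N^{-o(1)}$. The result $\alpha_N$ has the same shape. On $[0,1]$ its derivative of order $j\ge0$ is bounded by $C_jV\delta^{-j}$, which tends to zero.

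Each $\phi_c$ changes at no more than $3N\delta$ design points, and by at most $N^{k-1}$. So $\tilde\theta_i=\alpha_N(i/N)$ satisfies $|\tilde\theta-\theta|\le V\sqrt{3N\delta}=1$. The likelihood ratio of $\tilde\theta$ to $\theta$ has second moment
$$\exp\sum_i\{\xi(2\tilde\theta_i-\theta_i)-2\xi(\tilde\theta_i)+\xi(\theta_i)\}\le C.$$
Consequently $\Pr_{\tilde\theta}(\mathcal E)\le C\Pr_\theta(\mathcal E)^{1/2}\to0$. ∎

### Proof of Theorem 2

We start from a step function prior that penalizes the number of jumps. We then add a small perturbation that is largest near the jumps.

**The prior.** Put $\Lambda=\log^3N$, $\gamma=\log^{-5}N$ and $\rho(d)=\lfloor N/\sqrt d\rfloor/N$. For $1\le d\le N$ we have $1/2\le\rho(d)\sqrt d\le1$.

A *skeleton* is a nondecreasing $s\in\{0,1/N,\dots,1\}^N$, extended by $s_0=0$ and $s_{N+1}=1$. Let $n(s)$ count the jumps of the extended sequence. A *piece* is a maximal interval in $\{1,\dots,N\}$ on which $s$ is constant. It is *inner* if its value lies in $(0,1)$.

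For $i$ in a piece $I=[a,b]$, define
$$J^-=s_a-s_{a-1},\qquad J^+=s_{b+1}-s_b,$$
$$\delta_i^-=\min\{J^-,\rho(i-a+1)\},\qquad \delta_i^+=\min\{J^+,\rho(b-i+1)\}.$$
Draw $s$ with probability proportional to $e^{-\Lambda n(s)}$. Draw independent uniform variables $U_I^\pm$ on $[0,1]$, and set
$$x_i=s_i+\gamma(U_I^+\delta_i^+-U_I^-\delta_i^-),\qquad i\in I.$$
Then $x\in\Theta_1$, and its law given $s$ is log-concave. Call this prior $\Pi^\circ$, and obtain $\Pi^*$ by conditioning on $n(s)\le N^{1/3}+1$. Counting skeletons gives $\log L(\Pi^*)\le CN^{1/3}\log N$.

From now on we work on the event $S(\theta)\le C_0\log N$, which implies $\max_i|Y_i|\le C\log N$.

**Step 1: posterior skeletons are nearly locally optimal.** Under $\Pi^\circ$, the posterior weight of $s$ is proportional to
$$w(s)=e^{\ell(s)-\Lambda n(s)}\prod_I\varphi_I,\qquad \varphi_I=\iint e^{\ell^I(x)-\ell^I(s)}\,dU_I^+dU_I^-,$$
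where $\ell^I$ is the part of $\ell$ indexed by $I$. Restricting to $U_I^\pm\le N^{-2}$ gives $\varphi_I\ge N^{-5}$.

Put $G(I')=\sum_{j\in I'}\{Y_j-\xi'(s_j)\}$. Let $\Gamma$ be the largest of $0$, $\delta_i^+G([i,b])$ and $-\delta_i^-G([a,i])$, over all pieces $[a,b]$ and all their indices $i$. If $J^+>0$, then $\delta_i^+$ is nondecreasing on the piece with values in $[1/N,1]$. Summation by parts, with $\delta_{a-1}^+$ read as zero, gives
$$\sum_{i\in I}\{Y_i-\xi'(s_i)\}\delta_i^+\le\Gamma\sum_{i\in I}\frac{\delta_i^+-\delta_{i-1}^+}{\delta_i^+}\le\Gamma(1+\log N).$$
The same bound holds for $-\delta^-$. By concavity of $\ell^I$, $\log\varphi_I\le2\gamma\Gamma(1+\log N)\le\Gamma/\Lambda$.

A *move* raises a final segment $I'$ of a piece by $\delta\le J^+$, or lowers an initial segment $I'$ by $\delta\le J^-$. Here $\delta$ is a positive multiple of $1/N$. Call $s$ *stable* if no move multiplies $w$ by more than $N^5$. Each skeleton is the result of at most $2N^3$ moves, so the unstable skeletons have posterior mass at most $2N^{-2}$.

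A move replaces at most three factors $\varphi_I$ by at most four others. Since $\xi''\le4$ on $[0,1]$, every move from a stable skeleton satisfies
$$\pm\delta G(I')\le2\delta^2|I'|+\Lambda\,\Delta n+3\Gamma/\Lambda+25\log N.\tag{11}$$
Here the sign is the direction of the move, and $\Delta n\le1$ is the change in $n(s)$. If $\Gamma>0$, applying (11) to the move that defines $\Gamma$ gives $\Gamma\le2\Lambda$. The last two terms of (11) therefore total at most $26\log N$.

**Step 2: all jumps are large.** Let $s$ be stable and let $I$ be an inner piece. Moving all of $I$ has $\Delta n\le0$, with $\Delta n=-1$ if the move closes a jump.

Suppose $G(I)\ge0$; the other case is symmetric. Raise $I$ by $\delta=\min\{J^+,\rho(|I|)\}$. By (11) this move cannot close a jump, so $\delta=\rho(|I|)$, and (11) gives the first bound below:
$$|G(I)|\le60|I|^{1/2}\log N,\qquad J^\pm\ge\tfrac12|I|^{-1/2}(\log N)^{3/2}.\tag{12}$$
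For the second, apply (11) to the two moves that close a jump. With $y=J^\pm|I|^{1/2}$ we obtain $\Lambda\le60y\log N+2y^2+26\log N$, which implies the claim.

Summing over inner pieces gives $\sum|I|^{-1/2}\le1$ and $\sum|I|\le N$. By Jensen's inequality there are at most $N^{1/3}$ inner pieces, so $n(s)\le N^{1/3}+1$. Hence stable skeletons have posterior mass at least $1-1/N$ under $\Pi^*$ as well.

**Step 3: pointwise error.** Let $s$ be stable, and let $\theta'\in\Theta_1$ be any vector with $S(\theta')\le2C_0\log N$. On an interval $[i,j]$ of length $d$ inside a piece of value $v$, monotonicity gives
$$\xi'(\theta_i')-\xi'(v)\le G([i,j])/d+2C_0d^{-1/2}\log N .$$
There is a symmetric lower bound for $\theta_j'$, and $\xi''\ge c$ on $[0,1]$. For a piece $[a,b]$, (12) and $\Gamma\le2\Lambda$ now give the following statements and their mirror images.

- (A) If the piece is inner, then $\theta_a'\le v+\min(J^-,J^+)/4$.
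- (B) If $d=b-i+1$ and $\rho(d)\le J^+$, then $\theta_i'\le v+C\Lambda\rho(d)$.
- (C) Always $\theta_b'\le v+2J^+$.

Statement (C) is trivial if $s_{b+1}=1$, and otherwise follows from (A) for the next piece. Combining (B) and (C),
$$-C\Lambda\delta_i^-\le\theta_i'-s_i\le C\Lambda\delta_i^+\qquad\text{for all }i.\tag{13}$$

**Step 4: the local scale.** Write $\omega_i=\omega_i(\theta)$ and $\delta_i=\max(\delta_i^-,\delta_i^+)$. We claim that every stable skeleton satisfies
$$c\,\omega_i/\Lambda\le\delta_i\le C\Lambda\omega_i.\tag{14}$$

For the lower bound take $g=\lceil4/\omega_i^2\rceil$. Then $\theta_{i+g}-\theta_{i-g}\ge\omega_i/2$, and by symmetry we may assume $\theta_{i+g}\ge\theta_i+\omega_i/4$. Obtain $\theta'\in\Theta_1$ by replacing $\theta_j$ with $\max(\theta_j,\theta_i+\omega_i/4)$ for $j\ge i$. Since $\omega_i\le2$, we have $|\theta'-\theta|^2\le g\omega_i^2/16\le1$. Thus $S(\theta')\le2C_0\log N$. Applying (13) to both $\theta$ and $\theta'$ gives $\omega_i\le C\Lambda\delta_i$.

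For the upper bound, assume by symmetry that $\delta_i=\delta_i^+$, with $i$ in the piece $[a,b]$ of value $v$. Then $J^+\ge\delta_i>0$ and $b-i+1\le\delta_i^{-2}$. Put $g=\lceil(C'\Lambda/\delta_i)^2\rceil$ with $C'$ large. We claim that $\theta_{b-g}\le v+J^+/4$.

If $b-g\ge a$, this follows from (B). If $b-g<a$ and the piece is inner, it follows from (A). In the remaining case $v=0$ and $a=1$, so $\theta_{b-g}=0$.

The mirror argument on the other side of the jump gives $\theta_{b+1+g}\ge v+3J^+/4$; this is trivial if $b=N$. Therefore $\theta_{i+2g}-\theta_{i-2g}\ge\delta_i/2$, and
$$\omega_i\ge\min\{\delta_i/2,(2g)^{-1/2}\}\ge c\,\delta_i/\Lambda.$$

**Step 5: posterior spread.** Given a stable $s$, the posterior density of $(U_I^+,U_I^-)$ is proportional to $\exp\{\ell^I(x)-\ell^I(s)\}$. We have $|\delta^\pm|_I^2\le1+\log N$. By (6) and (13), the exponent has absolute value at most $C\gamma\Lambda\log N\le1$.

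Hence $x_i$ has conditional density at most $e^2/(\gamma\delta_i)\le C\log^8N/\omega_i$. Since stable skeletons have mass at least $1-1/N$,
$$\min(Q_i,\sigma_i)\ge c\,\omega_i/\log^8N.$$

By (13) and (14), every draw with a stable skeleton satisfies $|x_i-\theta_i|\le C\omega_i\log^6N$ for all $i$. All draws lie in $[0,1]^N$, and $\omega_i\ge N^{-1/2}$. So the same bound holds for $Q_i$, for $\sigma_i$, and for the errors of the posterior median and mean. These bounds give all assertions of the theorem for large $N$. ∎

### Proof of Theorem 3

**Lower bound.** Use Lemma 2 with $V=1$ and $B=40$, so that $r^2\le\sqrt N$. Suppose $x\in K_k$ and $|x-\theta|\le r$. Each of the intervals $[1,N/12]$, $[N/6,N/4]$ and $(3N/4,N]$ then contains an index with $x_i\in[-1,2]$. Monotonicity or convexity gives $|x_i|\le40$ on $W$, so $x\in\mathcal A(\theta,r)$. The risk is therefore at least $(1-e^{-1}-1/N)r^2/N$.

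**Upper bound.** We use a standard prior mass and entropy argument (Ghosal, Ghosh and van der Vaart, 2000). Put
$$R^2=(N/m)^{1/(2k)},\qquad p=\lfloor\log L/\log N\rfloor,\qquad q=\lceil R^2/(p+1)\rceil,\qquad d=(p+1)q.$$
Then $R^2\le d\le2R^2$ and $(p+1)\log N\ge m/2$.

Choose $p$ points independently and uniformly from $\{1,\dots,N\}$, and add the points $1$ and $N$. Divide each gap as evenly as possible into at most $q$ cells with integer endpoints. Draw $x$ uniformly from the vectors in $K_k\cap[0,1]^N$ whose knots are cell endpoints. This convex set has dimension at most $d+2$, and the prior has complexity at most $N^p\le L$.

Given $\theta\in\Theta_k$, the weights $N^{k-1}(D\theta)_i+1/N$ total at most $3$. Place the $p$ points at their quantiles, so that each open gap has weight at most $3/(p+1)$. All cells then have length at most $CN/d$.

If $k=2$, let $\theta^*$ interpolate $\theta$ linearly between the cell endpoints. If $k=1$, let $\theta_1^*=\theta_1$ and $\theta^*_i=\theta_{a+1}$ on each cell $(a,b]$. The error on a cell is at most $(b-a)^{k-1}$ times the mass of $D\theta$ in its interior. Therefore
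$$|\theta^*-\theta|^2\le\frac{CN}{(p+1)d^{2k-1}}\le CR^2\log N.$$
Shrinking the convex set towards $\theta^*$ shows that the sup-norm ball of radius $1/N$ about $\theta^*$ has prior mass at least $N^{-Cd}$. The support of the prior has a sup-norm $1/N$-net with at most $N^{Cd}$ points.

Normalize $\ell(\theta)=0$. On $[0,1]^N$ we have $\mathbb Ee^{\ell(x)/2}\le e^{-c|x-\theta|^2}$. Also $\ell$ changes by at most $T=N^{-1}\sum(|Y_i|+3)$ over sup-norm distance $1/N$. Let $Z$ be the sum of $\exp\{\ell(x)/2+c|x-\theta|^2\}$ over the net. Then $\mathbb E\log Z\le Cd\log N$, and throughout the support
$$c|x-\theta|^2\le\log Z+T+C-\ell(x)/2.$$
Nonnegativity of relative entropy gives
$$\int\ell\,d\Pi(\cdot\mid Y)\ge\log\int e^\ell d\Pi\ge\ell(\theta^*)-T-Cd\log N.$$
Integrate the previous inequality against the posterior and take expectations. This bounds $\mathbb E\int|x-\theta|^2d\Pi(x\mid Y)$ by $C(d\log N+|\theta^*-\theta|^2)\le CR^2\log N$. ∎

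### Proof of Proposition 1

Put $\kappa=a_0+M/2\ge1$ and $h(\tau)=\tau^{\kappa-1}e^{-b_0\tau}$. On the orthant, the coefficient vector $u$ has density proportional to
$$f(u)=\int_{\tau_0}^\infty h(\tau)e^{-\tau|u|^2/2}d\tau .$$
For any mixture of this form, the Hessian of $-\log f$ is
$$\mathbb E(\tau\mid u)\,\mathbf I-\operatorname{Var}(\tau\mid u)\,uu^\top.\tag{15}$$

Consider a gamma law with shape $\kappa$ and rate $b$, truncated below at $\tau_0$. Its density $p_0$ at $\tau_0$ is at most $b$. Integration by parts gives $b\,\mathbb E\tau=\kappa+\tau_0p_0$ and $b\,\mathbb E\tau^2=(\kappa+1)\mathbb E\tau+\tau_0^2p_0$. Hence
$$\mathbb E\tau\le\tau_0+\kappa/b,\qquad \operatorname{Var}\tau\le\mathbb E\tau/b.\tag{16}$$

By (16), the range $\tau\le2(\tau_0+\kappa/b_0)$ carries at least half of the mass of $h$. Since $e^{-\tau|u|^2/2}$ decreases in $\tau$, this range contributes at least half of $f(u)$ for every $u$. Cover it by $O(M^2)$ intervals $[t_l,t_l+\delta]$, where $t_l\ge\tau_0$ and $\delta=\{2(\kappa/\tau_0+b_0)\}^{-1}$. On each interval $h$ varies by a factor less than two.

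Let $f_l$ be the integral over interval $l$ with $h$ replaced by its minimum there. Then $f_l\le f\le4\sum_lf_l$. For $f_l$ we have
$$\operatorname{Var}(\tau\mid u)\le\delta\,\mathbb E(\tau-t_l\mid u)\le2\delta/|u|^2,\qquad \mathbb E(\tau\mid u)\ge\tau_0\ge2\delta.$$
So $f_l$ is log-concave by (15). List each $f_l$ four times, multiply by the intercept density, and take the linear image in (1). ∎

### Proof of Theorem 4

We apply Lemma 3 with $W=\{1,\dots,N\}$, $B=1$, $\theta=0$ and $p=0$. Bands shrink as their level decreases, so it suffices to treat a fixed level of at least $0.9$. Normalize $\ell(0)=0$ and work on the event $S\le C_0\log N$.

**Localization.** Put $T=|\beta_0|+\sum u_j$, so that $\|x\|_\infty\le T$. Let $a=\max(-x_g,x_{N+1-g})$. By (4), $2a\ge c_0\sum u_j$ and $|\beta_0|\le a+\sum u_j$. By monotonicity, at least $g$ coordinates satisfy $|x_i|\ge a\ge cT$.

Let $T_0=\min(1,\sqrt{2b_0})$. We have $\xi(v)-\xi(0)-\xi'(0)v\ge c\min(v^2,|v|)$. With (7), this shows that for $T>T_0$,
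$$\ell(x)\le C\sqrt N(\log N)^{3/2}T-cNT/M\le-c'NT/M.$$
On the other hand, $\ell\ge-C$ on $\{T\le1/N\}$, and this set has prior mass at least $e^{-CM\log N}$. Since $M\le\sqrt N/\log^2N$,
$$\int_{T>T_0}(1+T^2)\,d\Pi(\cdot\mid Y)\le e^{-\sqrt N}.\tag{17}$$

**Width of the band.** Apply (15) and (16) with $b=b_0+|u|^2/2$. They show that $f$ is log-concave where $|u|^2\le2b_0$. Hence the posterior conditioned on $T\le T_0$ is log-concave. Denote its coordinate means and standard deviations by $\tilde x_i$ and $\tilde\sigma_i$. By (17) and (3),
$$\tilde\sigma_i^2+(\tilde x_i-\bar x_i)^2\le2\sigma_i^2,\qquad \sigma_i^2\le\tilde\sigma_i^2+2e^{-\sqrt N},\qquad \tilde\sigma_i\le4Q_i.$$
The first inequality and the tail bound in (3) show that the multiplier in (2) is $O(\log N)$. The other two then show that (2) is $\lambda$-credible with $\lambda=O(\log N)$.

**Mass near the truth.** Let $r=\varepsilon\sqrt M$. If $|x|\le r$, then $T\le Cr/\sqrt g=o(1)$. Doubling $(\beta_0,u)$ has Jacobian $2^{M+1}$. By Jensen's inequality and (16), it lowers the log prior density by at most $C+CMT^2=o(M)$. By (7), it lowers $\ell$ by at most
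$$C\{r(\log N)^{3/2}+r^2\}\le C'\varepsilon^2M.$$
For small fixed $\varepsilon$, a change of variables therefore gives
$$\Pi(|x|\le r\mid Y)\le2^{-M}\exp\{C'\varepsilon^2M+o(M)\}\longrightarrow0.$$

Lemma 3 and (5) now bound the coverage probability by $o(1)+O\{(\log N)^{7/2}/\sqrt M\}$. This tends to zero because $M\ge\log^8N$. ∎
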